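# What do the Shore–Johnson axioms determine when nothing is maximized?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivation of the maximum entropy principle from the Shore–Johnson axioms presupposes that inference proceeds by maximizing some functional. Uffink called this presupposition a weak point, but retained it in his characterization of the Rényi rules. We determine what is left without it. For finite state spaces, positive priors and closed convex constraints, we classify all updating rules that obey the axioms in their strong reading and assign no avoidable zero probabilities. On any irreducible problem, such as Jaynes' die, every positive posterior that respects the constraint and the symmetries is produced by such a rule, and the rule can be taken continuous. In the Judy Benjamin problem the axioms add exactly one condition to the desiderata of Van Fraassen, Hughes and Harman: agreement with maximum entropy when the reported conditional probability is 1/2. Uniqueness is recovered for equality constraints, though not for inequalities, if the rule is analytic with Taylor coefficients polynomial in the constraint function and its prior moments.

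## 1 Introduction

A constraint on a probability distribution usually leaves many distributions available. The maximum relative entropy principle (MREP), which descends from Jaynes (1957), selects one of them. Shore and Johnson (1980) argued that any other selection would violate elementary demands of consistency.

Uffink (1995) showed that this argument depends on a strong reading of the axiom of system independence. A weaker reading admits the Rényi rules, which maximize

$$U_r(q,p)=\Big(\sum_x q(x)^{1+r}p(x)^{-r}\Big)^{-1/r},\qquad r>-1, \tag{1}$$

with the MREP as the limit $r\to0$. The choice between the two readings is still debated (Jizba and Korbel, 2019, 2026), but it is common ground that the strong one leads to the MREP.

Both readings rest on a premise that is not among the axioms, namely that the posterior maximizes a functional. Uffink noted this as a weakness of the approach. Other treatments keep a form of it. Paris and Vencovská (1990) and Csiszár (1991) assume *obstinacy*: the posterior is unchanged by an extra constraint which it already satisfies. Trésor, van de Laar and de Vries (2026) describe inference as the selection of a least element in a preorder. There are derivations without a functional, notably by Tikochinsky, Tishby and Levine (1984) and Davis (2015), but they start from other postulates.

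We ask whether the premise can be dropped. To give the uniqueness claim its best chance, we grant the disputed reading of system independence, the strong form of subset independence, and continuity. On finite state spaces the answer is negative, and we can say exactly what remains undetermined.

Section 2 states the axioms and section 3 classifies the rules that obey them. Section 4 treats the Judy Benjamin problem and settles, in the negative, a conjecture of Uffink about it. Section 5 gives a regularity condition that can replace the functional for equality constraints. The proof of the classification is in the appendix.

## 2 The axioms without a functional

A *problem* $X=(S,p,I)$ consists of a finite set of states, a strictly positive prior, and a non-empty closed convex set $I$ of distributions on $S$. A state is *null* if every member of $I$ gives it probability zero. The MREP posterior $M(X)$ maximizes $-\sum q\log(q/p)$ over $I$.

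The axioms concern four ways of building problems from others.

- $X$ is a *refinement* of $X'$ if there is a surjection $\pi:S\to S'$ such that $p'$ is the image of $p$, and $I$ consists of all distributions whose image lies in $I'$. Relabellings are a special case.
- $X$ is the *product* $X_1\times X_2$ if $S=S_1\times S_2$, $p=p_1\otimes p_2$, and $I$ consists of all distributions, correlated or not, with marginals in $I_1$ and $I_2$.
- $X$ is a *union* of $X_1$ and $X_2$ if $S$ is partitioned into blocks $S_1,S_2$, with $p_j=p(\cdot|S_j)$, and $I$ is the convex hull of $I_1\cup I_2$. Only the conditional distributions are constrained.
- $X$ is a *mixture* of $X_1$ and $X_2$ if, with blocks and priors as above, $I=\beta I_1+(1-\beta)I_2$ for a fixed $\beta\in[0,1]$.

A rule $R$ will be called *consistent* if it meets the following six conditions.

1. *Uniqueness.* Each problem receives one posterior $R(X)\in I$.
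2. *Invariance.* For a refinement, $R(X)/p=(R(X')/p')\circ\pi$.
3. *System independence.* $R(X_1\times X_2)=R(X_1)\otimes R(X_2)$.
4. *Subset independence.* For a union or mixture, $R(X)(\cdot|S_j)=R(X_j)$ whenever $S_j$ has positive posterior probability.
5. *No needless change.* If $p\in I$, then $R(X)=p$.
6. *Open-mindedness.* $R(X)$ vanishes only at null states.

The first five are strong finite forms of the Shore–Johnson axioms, in Uffink's numbering. Axiom 3 includes the requirement that he criticized. Axiom 4 includes both weak and strong subset independence, and the version with more than two blocks follows by grouping. The sixth condition comes from Paris and Vencovská.

A rule is *continuous* if, for each $S$, it is jointly continuous in $p$ and $I$, with the Hausdorff metric on constraint sets. It is well known that $M$ is consistent and continuous.

## 3 What consistency leaves open

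Two states are *equivalent* if $I$ is closed under all transfers of probability between them. A problem is *reduced* if it has no null states and no two distinct equivalent states.

Write $X+o$ for a union of $X$ with a single new state $o$. If $X_1=Y_1+o_1$ and $X_2=Y_2+o_2$, then adding or removing mass at $(o_1,o_2)$ does not affect the constraint of $X_1\times X_2$. Hence

$$X_1\times X_2=Z+(o_1,o_2)$$

for a problem $Z$ on the remaining states. We call $Z$ the *punctured product* of $X_1$ and $X_2$. A *balanced pair* is a two-state problem with $I=\{(\frac12,\frac12)\}$.

A consistent rule attaches a number to each problem as well as a posterior. Let $p^+$ and $q^+$ be the prior and posterior of $X+o$, and put

$$\rho_X(x)=\frac{q^+(x)/p^+(x)}{q^+(o)/p^+(o)},\qquad z(X)=\sum_{x\in S}p(x)\rho_X(x). \tag{2}$$

These do not depend on $p^+(o)$ (Lemma 1), and $R(X)=p\rho_X/z(X)$. We call $\rho_X$ the *update factor* and $z(X)$ the *weight*. The weight is the factor by which the information changes the odds of $S$ against an outside alternative. The construction is that of the ratio scale in Luce (1959).

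Consider now a reduced problem with $p\notin I$.

- It is *irreducible* if it is not a union, a mixture, a punctured product, or a product of two smaller problems.
- It is *loose* if it is not a union, a punctured product, or a balanced pair.

**Theorem 1.**

*(i) Choose a strictly positive $\hat q(X)\in I$ for every irreducible problem and a number $\hat z(X)>0$ for every loose problem, in a way that commutes with relabelling. Exactly one consistent rule has these posteriors and weights, and every consistent rule arises in this way.*

*(ii) Suppose $\hat q$ and $\hat z$ are given only on subfamilies that are invariant under relabelling and, for each $S$, closed in the space of all problems on $S$. If they are continuous there, some continuous consistent rule has these posteriors and weights.*

The axioms thus relate composite problems to their parts and impose nothing further on the irreducible ones. This needs proof because a problem can be composite in several ways, and comparing the decompositions could constrain the parts. One such constraint does arise, as we shall see in section 4.

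Applying (ii) to the finitely many relabellings of a single problem gives the following.

**Corollary.** *Let $X$ be irreducible, and let $q\in I$ be strictly positive and invariant under the permutations that preserve $p$ and $I$. Then $R(X)=q$ for some continuous consistent rule.*

Irreducible problems are plentiful. A problem is irreducible if $I$ has interior points in the simplex, contains only positive distributions, and excludes $p$. Indeed, mixtures have no interior, while the other excluded types all admit distributions with a zero.

So is a problem with a single constraint $\langle f\rangle=c$, provided that $f$ is injective on at least three states, $\min f<c<\max f$, and $c$ is neither a value of $f$ nor its prior mean (see A.2).

Jaynes' (1978) die, with uniform prior and posterior mean $4.5$, is of this kind and has no symmetries. Therefore *every* positive distribution with mean $4.5$ is the answer of some continuous consistent rule. One such rule puts almost all probability on the faces 1 and 6, and another on the faces 4 and 5. Their total variation distance can be arbitrarily close to 1, so not even an approximate uniqueness theorem survives.

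The corollary also bears on the Paris–Vencovská characterization (Paris, 1994, ch. 7). For uniform priors, a continuous consistent rule satisfies their principles of equivalence, renaming, continuity and open-mindedness. It satisfies irrelevant information by axiom 3, relativisation by axiom 4, and independence by the two together. Their remaining principle, obstinacy, is therefore indispensable: without it the die may be given any positive distribution with the right mean.

## 4 The Judy Benjamin problem

In the problem of Van Fraassen (1981) there are three states $A,B,C$ with prior $P$, and the posterior must obey $Q(A)=\alpha Q(A\cup B)$. By a *solution* we mean a choice of such a $Q$, with $0<Q(C)<1$, for every positive $P$ and every $\alpha\in[0,1]$. Put $\sigma=P(A|A\cup B)$ and define $z$ by

$$\frac{Q(A\cup B)}{Q(C)}=z\,\frac{P(A\cup B)}{P(C)}.$$

In this notation, the desiderata of Van Fraassen, Hughes and Harman (1986) say that $z$ is a function of $\sigma$ and $\alpha$ alone, with

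$$z(\sigma,1)=\sigma,\qquad z(\sigma,\sigma)=1,\qquad z(\sigma,\alpha)=z(1-\sigma,1-\alpha). \tag{3}$$

Their factor $\gamma$ is $\sigma/(\alpha z)$. Uffink (1995, section 8) thought it very likely that only the Rényi rules meet these desiderata. Other functions obeying (3) are easy to write down. The substantial question is which of them belong to a rule of inference for all problems.

**Theorem 2.** *A solution is the restriction of a consistent rule if and only if it obeys the desiderata and*

$$z(\sigma,\tfrac12)=2\sqrt{\sigma(1-\sigma)}, \tag{4}$$

*that is, it agrees with the MREP at $\alpha=\frac12$. If the solution is continuous, the rule can be taken continuous.*

*Proof.* The problem has the form $Y+C$, where $Y$ has prior $(\sigma,1-\sigma)$ and constraint $\{(\alpha,1-\alpha)\}$. So $z$ is the weight of $Y$, and (3) follows from axioms 4, 5 and 2.

To obtain (4), take the product of two balanced pairs, each with prior odds $\sqrt s:1$, where $s=\sigma/(1-\sigma)$. The condition that both marginals are uniform can also be written

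$$q_{11}=q_{22},\qquad q_{12}=q_{21}.$$

The product is therefore also a *union* of two balanced pairs. One lies on the diagonal and has prior odds $s:1$. The other lies off the diagonal and has even prior odds, so its update factor is 1 by axiom 5.

By axiom 4 the update factor of the union restricts to those of its blocks. By axiom 3, $\rho_{11}\rho_{22}=\rho_{12}\rho_{21}=1$. Since $\rho_{11}=z/(2\sigma)$ and $\rho_{22}=z/(2(1-\sigma))$, this is (4).

Conversely, $Y$ is loose unless $\alpha\in\{0,\frac12,\sigma,1\}$. In those cases (3) and (4) give the weight that every consistent rule has. Theorem 1(i) now supplies the rule. Continuity is proved at the end of A.5. ∎

The $2\times2$ table is a familiar test of inference rules (Jaynes, 1986). What matters here is that this particular table decomposes in two ways.

For the rule (1), $z(\sigma,\frac12)$ is twice the power mean of order $-r$ of $\sigma$ and $1-\sigma$. So (4) alone excludes every $r\ne0$. It also excludes the policy of always keeping $Q(C)=P(C)$.

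On the other hand, for each real $\theta$ the continuous function

$$z(\sigma,\alpha)=\Big(\frac\sigma\alpha\Big)^{\alpha}\Big(\frac{1-\sigma}{1-\alpha}\Big)^{1-\alpha}\exp\big[\theta\,\alpha(1-\alpha)(2\alpha-1)(\alpha-\sigma)\big]$$

obeys (3) and (4). In the original instance, $P=(\frac14,\frac14,\frac12)$ and $\alpha=\frac14$, the exponent is $3\theta/128$ and $Q(C)=1/(1+z)$. Uffink obtained values of $Q(C)$ between $1/3$ and $3/5$. We now see that *every* value in $(0,1)$ is given by a continuous consistent rule. This includes the value $\frac12$ defended by Douven and Romeijn (2011).

## 5 Justification by consistency: a perturbative approach

Continuity cannot do the work of the functional, but a stronger regularity condition can. For $f:S\to\mathbb R^d$ and $a$ in the interior of the convex hull of $f(S)$, let $q_a$ be the posterior under the constraint $\langle f\rangle=a$. Call $f$ *standardized* if its prior mean is zero and its prior covariance is the identity.

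We say that a rule has *polynomial response* if the following hold.

- (P1) For each $S$ and $d$, $q_a$ is real-analytic in $(p,f,a)$.
- (P2) For standardized $f$, the term of degree $k$ in the Taylor series of $\log(q_a(x)/p(x))$ at $a=0$ is a polynomial in $a$, $f(x)$ and finitely many prior moments of $f$. The polynomial depends only on $k$ and $d$.

The MREP and the rules (1) with $-1<r<0$ have polynomial response. Their Lagrange equations are analytic and non-degenerate, and the Jacobian at $a=0$ is the identity. Schlank, Tessler and Netser Zernik (2015) give a diagrammatic expansion for the MREP. Averages of such rules also qualify, and nothing in the definition refers to a ranking of distributions.

**Theorem 3.** *A consistent rule with polynomial response agrees with the MREP on every problem given by linear equality constraints.*

The proof adapts the linked-cluster argument of statistical mechanics. System independence leaves only connected diagrams, and subset independence bounds their size.

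*Proof.* Let $\delta=\log(R/M)$, for standardized $f$. By axiom 5, $\delta=0$ at $a=0$. Suppose its Taylor series does not always vanish, and let $k\geq1$ be the least degree occurring in any problem. In dimension $d$, write the term of degree $k$ as $D_d(a,y,m)$, where $y=f(x)$ and $m=(m_3,m_4,\dots)$ lists the moment tensors. Put

$$E_d(a,y,m)=D_d(a,y,m)-D_d(a,0,m).$$

Identities that hold for all problems can be treated as polynomial identities. To see this, note that the moment vectors of finitely supported distributions, up to a fixed order, form a convex set. The Gaussian moment vector is interior to it, since every non-zero non-negative polynomial has positive Gaussian mean. Each interior point is realized by a distribution containing any two prescribed atoms, given small masses. So $a$ and $y$ may be chosen freely and $m$ within an open set, with both $y$ and $0$ among the values of $f$.

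*Step 1: subset independence.* Let $X$ have constraint $\langle f\rangle=ta$, with $t$ small. Form $X+o$, giving $o$ prior probability $1-\beta$. This amounts to setting $f(o)=ta$. After standardizing again, the target is $t\beta^{1/2}a+O(t^3)$, the value $y$ becomes $\beta^{-1/2}y+O(t)$, and $m_j$ becomes $\beta^{1-j/2}m_j+O(t)$.

By axiom 4, $\delta$ changes on $S$ only by an additive constant. By (P1) the Taylor remainders are locally uniform, so comparison at order $t^k$ gives

$$E_d(\beta^{1/2}a,\ \beta^{-1/2}y,\ (\beta^{1-j/2}m_j)_j)=E_d(a,y,m).$$

Hence a monomial of $E_d$ of degree $b\ge1$ in $y$, with moment factors of orders $j_1,\dots,j_v\geq3$, has $\sum(j_i-2)=k-b$. Expanding moments in cumulants $\kappa_j$ cannot increase this sum. Every monomial in the cumulants therefore obeys

$$\sum_{i=1}^v(j_i-2)\le k-b. \tag{5}$$

*Step 2: diagrams.* Applying an orthogonal map to both $f$ and $a$ leaves the problem unchanged, so $E_d$ is $O(d)$-invariant. By the first fundamental theorem for $O(d)$ (Weyl, 1939), an invariant polynomial that is homogeneous in each of several tensors is a linear combination of their complete contractions.

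Each contraction in $E_d$ is a graph with $k$ leaves labelled $a$, $b$ leaves labelled $y$, and $v$ vertices of degrees $j_i$. By (5), $b+v\le k$, so the graph has at most $2k$ components.

*Step 3: system independence.* Choose a standardized problem $G$ in dimension $d$ with target $0$, a state at $0$, and vanishing cumulants of orders $3,\dots,k+1$. For $N=0,\dots,2k$, form the product of $N$ copies of $X$ and $2k-N$ copies of $G$.

The function $\delta$ is additive over factors and vanishes for $G$. So at the state $(y,\dots,y,0,\dots,0)$ the polynomial $E_{2kd}$ takes the value $NE_d$. The cumulant tensors of the product are block diagonal, so a graph with $c$ components contributes $N^c$ times its value for $X$.

Two polynomials in $N$ of degree at most $2k$ thus agree at $2k+1$ points. Comparing linear terms shows that $E_d$ is a combination of *connected* graphs obeying (5).

*Step 4: counting.* Such a graph has $k+b+v$ vertices and $(k+b+\sum j_i)/2$ edges. Connectedness requires at least $k+b+v-1$ edges, that is,

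$$\sum_i(j_i-2)\ge k+b-2.$$

With (5) this gives $b\le1$, so $D_d$ is affine in $y$. Both posteriors are normalized and satisfy the constraint, whence $\sum pD_d=0$ and $\sum pD_df=0$. For standardized $f$ this forces $D_d=0$, contrary to the choice of $k$.

The Taylor series of $\delta$ therefore vanishes, and (P1) gives $R=M$ for all interior $a$. An arbitrary equality constraint reduces to this case by deleting null states (axiom 4) and taking standardized coordinates on the affine hull of $f(S)$. If that hull is a point, axiom 5 applies. ∎

The theorem cannot be extended to inequalities. Consider the rule that deletes null states, forms the new prior $\tilde p\propto M(X)^2/p$, and returns $M(S,\tilde p,I)$. The passage from $p$ to $\tilde p$ respects all four constructions of section 2, and $\tilde p=p$ when $p\in I$. So the rule is consistent.

For equality constraints $\tilde p$ is an exponential tilt of $p$ along $f$. The rule then coincides with the MREP, and so has polynomial response. Yet for a fair coin and the constraint $q(\text{heads})\ge\frac23$ it returns $\frac45$.

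## 6 Conclusions

Uffink showed that weakening system independence enlarges one rule into a one-parameter family. Removing the functional has a much larger effect, even when the strong axiom is kept. On finite state spaces the posterior of every irreducible problem becomes a free choice, subject only to positivity and symmetry. The one further numerical constraint that the decompositions generate is (4). A justification of maximum entropy from these axioms must therefore defend an additional premise, such as maximization, obstinacy, or, for equality constraints, polynomial response.

We have not treated infinite state spaces or rules that violate open-mindedness. We also do not know whether (P2) can be omitted from Theorem 3.

## 7 Appendix

### A.1 Update factors

**Lemma 1.** *The formula $R(X)\propto p\rho_X$ gives a bijection between consistent rules and families $(\rho_X)$ with the following properties.*

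- (a) *$p\rho_X$ is a positive multiple of a member of $I$ and vanishes only at null states.*
- (b) *For a refinement, $\rho_X=\rho_{X'}\circ\pi$.*
- (c) *For a union, $\rho_X=\rho_{X_j}$ on $S_j$.*
- (d) *For a mixture, $\rho_X\propto\rho_{X_j}$ on each block of positive probability, with equality if that probability is 1.*
- (e) *For a product, $\rho_X\propto\rho_{X_1}\otimes\rho_{X_2}$.*
- (f) *For a punctured product, $\rho_X$ is the restriction of $\rho_{X_1}\otimes\rho_{X_2}$.*
- (g) *If $p\in I$, then $\rho_X=1$.*
- (h) *For a balanced pair, the two values of $\rho_X$ have product 1.*

*Proof.* Let $R$ be consistent, and adjoin two states $o,o'$ to $X$ with arbitrary positive priors. Axioms 4 and 5, applied to the block $\{o,o'\}$, show that these two states have the same ratio of posterior to prior. Axiom 4, applied to $X+o$ and $X+o'$, then shows that (2) is the same for both. So $\rho_X$ is well defined.

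Property (a), property (e), and (d) for $0<\beta<1$ follow from $R(X)\propto p\rho_X$. For (b), (c), (g) and the rest of (d), apply the corresponding axiom to $X+o$. For instance, if $X$ is a union, then $X+o$ is a union of $X_1+o$ and $X_2$.

For (f), take $X+o$ to be $X_1\times X_2$, and note that $\rho_{X_j}(o_j)=1$ by (c) and (g). Property (h) follows from (c), (e) and (g) by the $2\times2$ argument of section 4.

Conversely, (a)–(e) and (g) give the six axioms, and (c) and (g) show that (2) recovers $\rho$. ∎

### A.2 Normals

Call a state $x$ *free* if membership of a non-negative vector in the cone generated by $I$ does not depend on its entry at $x$. The state $o$ of $X+o$ is free.

Suppose $X$ has no null states. A *normal* is a function $u$ on $S$ with $\langle u\rangle_q\ge0$ for all $q\in I$, and with equality for some strictly positive $q\in I$. A non-zero normal takes both signs.

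**(N1)** *$I$ consists of the $q$ with $\langle u\rangle_q\ge0$ for all normals $u$.*

Let $q\notin I$. If $q$ is outside the affine hull of $I$, take an affine function that vanishes on $I$ and is negative at $q$. Otherwise join $q$ to a relative interior point of $I$, which is strictly positive. The segment leaves $I$ at a strictly positive point, and a proper supporting hyperplane there gives the required normal.

**(N2)** *Two states are equivalent exactly when all normals agree on them. A state is free exactly when all normals vanish on it.*

One direction follows from (N1). For the other, perturb in both directions the positive $q$ at which equality holds.

**(N3)** *The normals of $X_1\times X_2$ are the sums $u(x)+v(y)$ of normals of the factors.*

A positive $q\in I$ may be perturbed by any small table with zero marginals. A normal at $q$ therefore has the form $u(x)+v(y)$, and we may take both terms to have mean zero under $q$. Varying one marginal at a time shows that $u$ and $v$ are normals. The converse is immediate.

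**(N4)** *The normals of a union are the functions whose restrictions to the blocks are normals.*

This follows directly from the definition. In particular, the normals of a punctured product are the restrictions of the sums in (N3).

Consequently, equivalence and freeness in a product hold coordinatewise. In a union they are unchanged within blocks, and states in different blocks are equivalent exactly when both are free. In a mixture with $0<\beta<1$, the definition shows that equivalence is unchanged within blocks and never holds across them.

It follows that the parts of a reduced problem are reduced. For a punctured product, compare $(x,y)$ and $(x',y)$ with $y\ne o_2$.

These facts also verify the second example of section 3. There the normals are the multiples of $f-c$, which separates the states and vanishes nowhere. A union would have a non-zero normal vanishing on a block, and a mixture would have a two-valued normal. A product or punctured product would have two independent normals.

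### A.3 Problems with two decompositions

When a problem is said below to be a product, both factors have at least two states.

**Lemma 2.** *Let $X$ be reduced.*

*(i) If $X$ is a union in two ways, each block is the union of the problems carried by its non-empty intersections with the other two blocks. The same holds for mixtures.*

*(ii) Suppose $X$ is the product of $X_1,X_2$ and also of $X_1',X_2'$, or the punctured product of both pairs. Then there are problems $X_{jk}$, possibly with one state, such that $X_j=X_{j1}\times X_{j2}$ and $X'_k=X_{1k}\times X_{2k}$, compatibly with the identification of states.*

*(iii) Among unions, mixtures, products and punctured products, $X$ can be of two different kinds only if it is a product and a union. In that case either the blocks are $\{(o_1,o_2)\}$ and the punctured product, or both factors are balanced pairs and the blocks are the two diagonals.*

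*Proof.* We go through the pairs of kinds.

*Two unions.* The cone of $I$ is closed under restriction to each block, hence to each intersection of blocks. It is therefore the direct sum of its parts on these intersections.

*Two mixtures.* If $T$ is a block of a mixture, then $I$ is closed under *splicing* along $T$: taking $q$ on $T$ and $q'$ off $T$, for $q,q'\in I$. Splicing along $T$ and then along $T'$ gives splicing along $T\cap T'$. So each intersection has constant probability, and $I$ is the Cartesian product of its projections to the intersections. This proves (i).

*A mixture and another kind.* Let the block $T$ have probability $\beta$. As $X$ is reduced, $0<\beta<1$, and $1_T-\beta$ is a normal.

If $X$ is a union with block $U$, splice along $T$ a member of $I$ supported in $U$ with one supported outside $U$. Conditioning the result on $U$ gives a member of $I$ with $q(T)=1$, which is impossible.

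If $X$ is a product, then $1_T-\beta=u+v$ takes only two values, so one summand is constant. Say $T=T_1\times S_2$. Take a non-zero normal $v'$ of $X_2$, with mean zero under a positive $q\in I$, and let $c$ be its mean under $q(\cdot|T)$. Splicing shows that $(v'-c)1_T$ is a normal. It is not of the form (N3), a contradiction.

If $X$ is a punctured product, write $1_T-\beta=u+v$ with $u(o_1)=v(o_2)=0$. Away from $o_1$ and $o_2$, the functions $u$ and $v$ take values in $\{1-\beta,-\beta\}$. Each takes both signs, so $u+v$ takes the value $2(1-\beta)$, which is impossible.

*A product and a union.* Let $U$ be a block and $u$ a normal of $X_1$. By (N4) and (N3), $u(x)1_U(x,y)$ is a sum of a function of $x$ and a function of $y$. Hence, for all $y,y'$,

$$u(x)\,[1_U(x,y)-1_U(x,y')]\quad\text{is independent of }x. \tag{6}$$

The same holds with the factors exchanged.

Suppose all these constants vanish. Then each row through a non-free $x$ lies in a single block, and so does each column through a non-free $y$. Such rows and columns exist and meet each other, so they all lie in the same block. The other block can only be the pair $(o_1,o_2)$ of free states.

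Suppose instead that a constant in (6) is non-zero, and call the bracket $s(x)$. Then $s=\pm1$ everywhere, and (6) shows that every normal of $X_1$ is a multiple of $s$. Normals separate states, so $S_1$ has two states and $s$ takes both signs. By (6) every other bracket is a multiple of $s$. Each column thus meets $U$ in exactly one state.

The difference $t(y)$ of the two rows of $1_U$ is therefore $\pm1$ everywhere. By the same reasoning, all normals of $X_2$ are multiples of $t$, the set $S_2$ has two states, and $U$ is a diagonal. With suitable signs,

$$s1_U=\tfrac12(s+t),\qquad s(1-1_U)=\tfrac12(s-t).$$

One of $\pm s$ is a normal of $X_1$. By (N4) and (N3), both $t$ and $-t$ are then normals of $X_2$. So $X_2$ is a balanced pair, and by symmetry so is $X_1$.

*A punctured product and a union.* Add $(o_1,o_2)$ to one block. This writes the reduced product $X_1\times X_2$ as a union in which $(o_1,o_2)$ is not a block by itself. Balanced pairs have no free state, so this contradicts the previous case.

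*Products and punctured products.* We use the standard fact that a face of a product of polytopes is a product of faces.

Send each state $\xi$ to the evaluation functional $e_\xi$ on the span of the normals. This map is injective; let $E$ be its image. Put $F=E$ for a product. For a punctured product put $F=E\cup\{0\}$, where $0\notin E$ represents $(o_1,o_2)$. In the second case $0=e_{(x,o_2)}+e_{(o_1,y)}-e_{(x,y)}$, so $E$ and $F$ always have the same affine hull. Let $V$ be its space of directions.

Let $V_j$ be spanned by the differences obtained by varying only the $j$-th coordinate. Each $V_j$ annihilates the normals of the other factor. By (N3), $V=V_1\oplus V_2$, and $F$ is a *rectangle* for this splitting: a translate of $F_1+F_2$, with $F_j\subset V_j$.

A second decomposition gives a rectangle $F'$ for a splitting $V_1'\oplus V_2'$. We may assume $E\subset F'\subset F$. Choose a vertex of the convex hull of $F_1$, other than the one representing $o_1$ in the punctured case. The copy of $F_2$ over this vertex lies in $E$ and is the set of maximizers of a linear functional on $F$. It is then also the set of maximizers on $F'$, and so it is a rectangle for $V_1'\oplus V_2'$. The same applies to $F_1$.

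Thus $F$ is a product of four sets $S_{jk}$, lying in the spaces $V_{jk}=V_j\cap V_k'$. In particular $F$ is a rectangle for the second splitting, with at least two points on each side. Removing one point from it cannot leave a rectangle. Hence $F'=F$, and a punctured product is never a product. This completes (iii).

For two punctured products, we check that the two priors on $F$ agree. The array $(V_{jk})$ has no zero row or column. So there are states $\xi,\eta$ of $X$ with $e_\xi\in V_{jk}$ and $e_\eta\in V_{j'k'}$, where $j\ne j'$ and $k\ne k'$. Let $e_\zeta=e_\xi+e_\eta$. Both priors are proportional to $p$ on $E$, and both give the added state $p(\eta)/p(\zeta)$ times the mass of $\xi$. They therefore coincide, and we have two product decompositions of a single problem.

Finally, let $X_{jk}$ carry the marginal prior on $S_{jk}$ and the set of $S_{jk}$-marginals of the constraint. The prior factorizes over both splittings, hence over all four sets. Write the coordinates in $S_{11},S_{12},S_{21},S_{22}$ as $a,b,c,d$.

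Suppose $\mu(a,b)$ has marginals in $I_{11}$ and $I_{12}$. Choose $\nu_1(a,c)\in I_1'$ and $\nu_2(b,d)\in I_2'$ with these marginals. Then $\mu(a,b)\nu_1(c|a)\nu_2(d|b)$ satisfies the joint constraint, so $\mu\in I_1$. The reverse inclusion is trivial. Thus $X_1=X_{11}\times X_{12}$, and the other three cases are symmetric. ∎

### A.4 Proof of Theorem 1(i)

We construct $\rho$ by induction on the number of states, starting from $\rho=1$ for one state. Suppose (a)–(h) hold for problems with fewer than $n$ states.

For an $n$-state problem $X$, each applicable condition among (b)–(h), apart from relabelling, makes a prescription that obeys (a). Products, and mixtures with $0<\beta<1$, prescribe only $R(X)$. The others prescribe $\rho_X$ itself. We show that all prescriptions agree.

*$X$ is not reduced.* Let $\bar X$ be obtained by deleting null states and merging equivalent ones. Let $\rho^*$ be the pullback of $\rho_{\bar X}$, extended by zero to the null states. By (b) and (d), the same formula gives the update factor of every smaller problem.

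A refinement has the same reduction as the problem it refines, and a mixture with $\beta=1$ has the reduction of $X_1$. By A.2, the reduction of any other mixture is a mixture of the reductions, and likewise for products. Also, $p\in I$ implies $\bar p\in\bar I$. The induction hypothesis for $\bar X$ therefore shows that $\rho^*$ satisfies (b), (d), (e) and (g).

For (c) and (f), let $X^\circ$ be $\bar X$ with its free state, if any, removed; it may be empty. Then $\rho^*$ equals 1 on free states and is pulled back from $X^\circ$ on the other non-null states.

If $X$ is a union, $X^\circ$ is the union of $X_1^\circ$ and $X_2^\circ$, omitting empty parts. If $X$ is a punctured product, $X^\circ$ is the punctured product of $\bar X_1$ and $\bar X_2$. The exception is when one of these, say $\bar X_2$, is a single state, and then $X^\circ=X_1^\circ$. In each case the induction hypothesis for $X^\circ$ gives the required identity.

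*$X$ is reduced.* If $p\in I$, the prior of every part satisfies its own constraint, and all prescriptions agree with $\rho_X=1$. Condition (h) meets only this case and the mixture of two single states, and it agrees with both.

Two decompositions of the same kind agree by Lemma 2(i) and (ii), since by induction each reduces to the prescription of their common refinement. For punctured products this gives proportionality, and the value 1 at $(o_1,o_2)$ gives equality.

There remain the two cases of Lemma 2(iii). In the first, the union prescribes $\rho_{X_1}\otimes\rho_{X_2}$, by (f) for $n-1$ states. This agrees with (e). In the second, (c) and (h) make $p\rho_X$ equal to $\sqrt{p_{11}p_{22}}$ on one diagonal and $\sqrt{p_{12}p_{21}}$ on the other. These are equal because the prior is a product. The posterior is thus uniform, as (e) requires.

The posterior is left unprescribed exactly for the irreducible problems, and the weight exactly for the loose ones. Filling in $\hat q$ and $\hat z$ gives the unique extension to $n$ states with these values. It obeys (a)–(h), including invariance under relabelling. Lemma 1 completes the proof. ∎

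### A.5 Proof of Theorem 1(ii)

Add to the induction hypothesis that $\rho$ is continuous for fewer than $n$ states. On a fixed $n$-element set there are finitely many patterns of decomposition. For each pattern we claim that the problems having it form a closed set, on which the prescription is continuous.

Let problems with this pattern converge to $X$. The priors of the parts converge to positive priors. In the punctured case they are read off from a complete row and a complete column. The closed convex subsets of a simplex form a compact space. So every subsequence has a further subsequence along which the constraint sets of the parts, and $\beta$, converge.

Each construction is continuous in the Hausdorff metric. For refinements and products, this is because a small change of a marginal can be realized by an equally small change of the joint distribution, leaving any other marginal fixed. For a punctured product, apply this to the full product and split off its free state. Hence $X$ has the same pattern, with the limiting parts, and the prescriptions converge to the one at $X$. Mixtures are treated here with $\beta\in[0,1]$ and the prescription $\beta R(X_1)+(1-\beta)R(X_2)$.

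The claim is evident for (g) and (h). By A.4, the prescribed posteriors and $\hat q$ together define a continuous function on a closed set $\mathcal D$. The prescribed weights and $\hat z$ do so on a closed set $\mathcal D'$. We extend the posterior in four steps.

1. Extend it to a continuous map into $\mathbb R^S$ by Tietze's theorem.
2. Replace its value at $X$ by the nearest point of $I$.
3. Mix the result with $M(X)$, giving $M(X)$ the coefficient $\min\{1,\operatorname{dist}(X,\mathcal D)\}$.
4. Average over relabellings.

Each step preserves continuity and the values on $\mathcal D$. The third secures open-mindedness and the fourth invariance. Extend $\log z$ from $\mathcal D'$ by Tietze's theorem and average it likewise. This completes the induction. ∎

For the last assertion of Theorem 2, at $n=2$ add to $\mathcal D'$ the closed set of problems whose constraint is a single point, with weights $z(\sigma,\alpha)$. By (3) and (4), these commute with relabelling and agree with the weights already prescribed. The induction then proceeds unchanged.
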